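\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\title{Envy-Free Division When the Goods Need Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Differentially private fair division has so far protected one entry or one row of the utility matrix. When the goods are people, the information to protect is a column. We ask how much envy this protection costs. Existing guarantees delete a number of goods that is at least linear in the number $n$ of agents.

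We show that a column costs essentially no more than an entry. For additive utilities over $m$ goods, we give a polynomial-time, column-level $\eps$-private mechanism that, with probability $1-\beta$, is envy-free up to $O(\ell+\sqrt{\ell\log\log m})$ goods, where $\ell=\eps^{-1}\log(n/\beta)$. For binary utilities the bound is $O(\ell)$, which is optimal even under entry-level privacy. We also obtain a logarithmic bound for monotone valuations over a public alphabet.

Finally, we prove that such a mechanism needs numerical utilities. Without privacy, rankings suffice for envy-freeness up to one good. A column-private mechanism that sees only rankings and fails with inverse-polynomial probability can require $\Omega(n^{1/5})$ deletions where ours requires $O(\log n)$.
\end{abstract}

\section{Introduction}
An allocation of indivisible goods is \emph{envy-free up to $c$ goods} (EF$c$) if every agent's envy of another can be removed by deleting at most $c$ goods from the envied bundle. EF1 allocations exist for all monotone valuations \cite{LMMS04}. Manurangsi and Suksompong \cite{MS25} asked how large $c$ must be if the published allocation is differentially private. In the matrix whose rows are agents and whose columns are goods, they protected either one entry or one row.

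Dupr\'e la Tour \cite{Dup26} settled the row-level problem: up to constants, the best mechanism ignores its input. Under entry-level privacy, that paper achieves $c=O(\sqrt n+\eps^{-1}\log^3m)$ for additive utilities in exponential time. It also gives a polylogarithmic bound for utilities from a public alphabet, and an $\Omega(\eps^{-1}\log n)$ lower bound.

We study the remaining way to slice the matrix. Suppose that students are divided among schools, patients among clinics, or recruits among teams. A column then records what every institution thinks of one person. It may all derive from one medical file or examination result, so hiding a single entry does little for that person. \emph{Column-level privacy} hides the entire column.
\begin{quote}
\emph{How fair can an allocation be to the agents if it must protect the goods?}
\end{quote}
To our knowledge, this question has not been considered. Group privacy converts the results of \cite{Dup26} at the price of replacing $\eps$ by $\eps/n$. The sensitivity argument of \cite{MS25} applies directly to columns, but gives $c=O(\eps^{-1}n\log(nm))$. All these bounds are at least linear in $n$.

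\paragraph{A column costs as much as an entry.}
Let $\beta$ be the failure probability and put $\ell=\eps^{-1}\log(n/\beta)$. For arbitrary nonnegative additive utilities, we achieve
\[
 c=O\bigl(\ell+\sqrt{\ell\log\log m}\bigr)
\]
under pure column-level privacy, in polynomial time (Theorem~\ref{thm:main}). For binary utilities we achieve $O(\ell)$ for every $m$.

By \cite[Theorem~20]{Dup26}, entry-level privacy already forces $c=\Omega(\ell)$ for binary utilities when $\eps\le1$, $\beta<1/50$, and $m\ge n\ell/\eps$. In this range our binary bound is therefore optimal, and our general bound is optimal for all $m\le\exp((n/\beta)^{1/\eps})$. Since column-level privacy implies entry-level privacy, these results also improve the bounds of \cite{Dup26} for ordinary envy-freeness, and they need no public alphabet.

\paragraph{Monotone valuations.}
The same procedure handles monotone valuations whose bundle values lie in a public alphabet of size $D$. It achieves $c=O(\eps^{-1}\log(nmD/\beta))$ (Theorem~\ref{thm:monotone}).

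\paragraph{Lower bound for ordinal mechanisms.}
Round robin is EF1 for additive utilities and reads only the agents' rankings of the goods \cite{CKMPSW19}. It has no comparable column-private counterpart. With $m=\Theta(n^{12/5})$ goods and $\beta\le1/m$, every column-private mechanism that reads only rankings has $c=\Omega(n^{1/5})$. With more agents, the lower bound reaches $(m/n)^{1/3-\delta}$ for any fixed $\delta>0$ (Theorem~\ref{thm:ordinal}). Privacy thus creates an exponential gap between cardinal and ordinal mechanisms.

We do not determine the optimal ordinal bound, or whether the gap persists under entry-level privacy. We also leave open whether the $\log\log m$ term is necessary.

\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}
\toprule
Valuations & Earlier, entry-level & Here, column-level & Lower bound\\
\midrule
Binary additive & $O(\log^2m)$ \cite{Dup26} & $O(\log n)$ & $\Omega(\log n)$ \cite{Dup26}\\
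Additive & $O(\sqrt n+\log^3m)$ \cite{Dup26} & $O(\log n+\sqrt{\log n\log\log m})$ & $\Omega(\log n)$ \cite{Dup26}\\
Monotone, $D$ values & $O(n\log m)$ \cite{MS25} & $O(\log(mD))$ & \\
Additive, rankings only & & & $\Omega(n^{1/5})$ (here)\\
\bottomrule
\end{tabular}
\caption{Bounds on $c$ for fixed $\eps$, large $n$, $\beta=n^{-3}$, and $m\ge n^2$. The last row concerns column-level privacy with $m=\Theta(n^{12/5})$.}
\end{table}

\subsection{Technical overview}
\paragraph{A certificate in place of a transcript.}
The alphabet algorithm of \cite{Dup26} runs envy-cycle elimination on private counters. A column feeds the counters of all $n$ agents, which is where a factor of $n$ is lost. We also grow bundles one good at a time, but we do not try to protect the transcript.

Our bundles make noisy offers to the agents, and a pivoting rule decides which bundle grows next. The rule is reversible. As a result, the procedure reaches a state if and only if that state has a simple certificate. In the certificate, at most two offers of each bundle need to keep their scores, and its other offers may be made worse at no cost. When a good changes, one shift of its bundle's noise lowers all those other offers, for all agents at once. Two further shifts restore the distinguished offers.

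Changing a good may completely change the order in which bundles request goods. We therefore deal the goods in a secret random order. Every certified outcome arises from exactly one of the $m!$ orders, so the history disappears from the output probabilities.

\paragraph{Avoiding a factor of $\log m$.}
Independent noise on every offer costs $\log m$. For additive utilities we use only $n^2+n$ noise variables, and average over which good entered a bundle last. A harmonic bonus for bundle size makes this average insensitive to any one good. It also keeps the bundles nearly equal in size. For unbounded utilities, each agent first selects a hidden unit of value.

\paragraph{The ordinal lower bound.}
We take random points as goods and a fine grid of linear functions as agents. An ordinal mechanism must control envy above every threshold. A telescoping argument shows that a typical agent cannot greatly prefer her bundle to those of nearby agents. Hence two neighboring bundles have almost the same counts in many halfspaces. A fingerprinting argument shows that such agreement reveals too much about individual points.

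\subsection{Related work}
The closest works are \cite{MS25,Dup26}. We use the head goods and reference rows of \cite{MS22}. The idea of keeping the normalization hidden comes from \cite{Dup26}, although our way of doing so is different. The $\sqrt n$ bound in \cite{Dup26} holds for the stronger notion of consensus fairness, for which that term is needed even without privacy \cite{MM26}. Our results concern ordinary envy-freeness.

Our procedure borrows offers from deferred acceptance \cite{GS62} and reversible pivots from Scarf's algorithm \cite{Sca67}. Its certificate is a discrete version of the chains of indifference that support extremal equilibria in markets with money \cite{DG85,ADG91}. Such chains were recently used to grow bundles with small subsidies \cite{DMS26}. Private auctions and stable matchings have been obtained from counters, under joint differential privacy \cite{HHRRW14,KMRW15}. Our noise shift is that of the sparse vector technique \cite{DNRRV09}, applied to a certificate. The lower bound draws on fingerprinting \cite{BUV14,DSSUV15} and is related to the hardness of private halfspace counting \cite{MN12}.

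\section{Preliminaries}
There are $n\ge2$ agents and $m\ge3$ goods. The parameters $0<\eps\le1$ and $0<\beta<1/2$ are public. Agent $i$ has a monotone valuation $v_i$ with $v_i(\varnothing)=0$. We identify an additive valuation with a vector, and write $u(S)=\sum_{g\in S}u(g)$ for any vector $u$. An allocation $A=(A_1,\ldots,A_n)$ partitions all the goods. It is EF$c$ if, for all $i,j$, some $R\subseteq A_j$ with $|R|\le c$ satisfies $v_i(A_i)\ge v_i(A_j\setminus R)$.

Two profiles are \emph{column-adjacent} if there is a good $g$ such that $v_i(S)=v_i'(S)$ for every agent $i$ and every $S\not\ni g$. For additive utilities, this allows an arbitrary change to one column. A mechanism is \emph{column-level $\eps$-DP} if the probability of every allocation changes by a factor of at most $e^\eps$ between adjacent profiles. Only the allocation is released.

Laplace noise of rate $\lambda$ has density $\frac\lambda2e^{-\lambda|y|}$. As in \cite{Dup26}, running times count exact real operations and random draws at unit cost.

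\section{A reversible allocation procedure}\label{sec:pivot}

\subsection{Offers and valid states}
There are $n$ bundles, each with a finite list of \emph{offers}. Each offer is addressed to one agent, and each agent strictly ranks the offers addressed to her. The lists begin with dummy offers. The first offer of bundle $b$ goes to agent $b$ and is her worst offer. For $b\ge2$, the second offer goes to agent $1$. Dummy offers rank below all others.

A \emph{state} specifies an \emph{active} bundle $a$ and a nonempty prefix of each list, whose offers are called \emph{passed}. For $b\ne a$ the prefix must be proper, and the next offer of $b$ is \emph{pending}. Each agent \emph{holds} the best passed offer addressed to her.

The \emph{graph} of a state has the agents and bundles as vertices. Each agent points to the bundle whose offer she holds. Each bundle $b\ne a$ points to the addressee of its pending offer. The state is \emph{valid} if:
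\begin{enumerate}
\item[(V1)] every pending offer is better than the offer its addressee holds;
\item[(V2)] from every vertex, the arrows lead to $a$;
\item[(V3)] exactly $1+\one_{\{b=a\}}-\one_{\{b=1\}}$ agents point to each bundle $b$.
\end{enumerate}
By (V3), \emph{at most two offers of each bundle are held or pending}. In the \emph{initial state}, bundle $1$ is active and only the first offer of each list is passed. This state is valid.

A \emph{step} from a valid state examines the first unpassed offer $o$ of $a$, provided there is one. Let $j$ be its addressee.
\begin{itemize}
\item \emph{Skip.} If $j$ prefers the offer she holds, pass $o$.
\item \emph{Pivot.} Otherwise, make $o$ pending. Let $i$ be the last agent on the path from $j$ to $a$. Among the pending offers addressed to $i$, pass the \emph{worst} one, and make its bundle active.
\end{itemize}
Agent $i$ does have a pending offer: either $i=j$, or the path enters $i$ along one.

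\begin{lemma}[Valid means reachable]\label{lem:reach}
A state is valid if and only if it is reached from the initial state by a sequence of steps.
\end{lemma}
\begin{proof}
We use a simple rerooting fact. Suppose all arrows lead to a vertex that has no outgoing arrow. Give that vertex an arrow, and delete the arrow of any vertex $y$ on the resulting cycle. Then all arrows lead to $y$.

\emph{Steps preserve validity.} A skip changes no held or pending offer. Consider a pivot that passes the offer $e$ of bundle $b$. Agent $i$ now holds $e$, and nobody else's held offer changes. Her remaining pending offers are better than $e$, so (V1) holds. Adding $a\to j$ and deleting $i\to a$ reroots the graph at $i$. Reversing $b\to i$ then reroots it at $b$, giving (V2). Agent $i$ and the active role both move from $a$ to $b$, giving (V3).

\emph{Valid states have predecessors.} Every step passes exactly one offer. By induction, it suffices to show that every valid state other than the initial one follows by a step from a valid state. Let $b$ be the active bundle, $e$ its last passed offer, and $i$ the addressee of $e$.

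If $e$ is first in its list, at most one agent points to $b$. By (V3), $b=1$ and agent $1$ holds $e$. As $e$ is her worst offer, no other list has passed its second offer. The state is therefore initial.

If $e$ is neither first nor held, unpass it. The result is valid, and a skip restores the given state.

Finally, suppose $e$ is held and is not first. Make $e$ pending and reverse $i\to b$. All arrows now lead to $i$, and every bundle has a pending offer. By (V1), $e$ is the worst pending offer addressed to $i$. Agent $i$ still has a passed offer, namely her first dummy. Let $a$ be the bundle of her best passed offer, and let $o$ be the pending offer of $a$, addressed to $j$. Add $i\to a$, delete $a\to j$, and make $a$ active.

This state satisfies (V1), because $i$ now holds an offer worse than $e$. It satisfies (V2) by rerooting, and (V3) as before. The next step examines $o$ and pivots. Before the last rerooting, the path from $a$ was $a\to j\to\cdots\to i$, so $i$ is the last agent on the new path from $j$ to $a$. The pivot therefore passes $e$ and restores the given state.
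\end{proof}

\subsection{Dealing the goods}
Bundle $b$ is now an ordered sequence $P_b$ of goods. After its dummies, its list has one \emph{block} for each $x=0,\ldots,|P_b|$, consisting of the offers $(b,x,1),\ldots,(b,x,n)$. The offer $(b,x,i)$ is addressed to agent $i$. Its \emph{score} may depend on $b,x,i$, on the first $x$ goods of $P_b$, and on noise sampled in advance. Agents prefer higher scores and break ties by a fixed order on the pairs $(b,x)$. Later sections specify the scores.

\begin{algorithm}[H]
\caption{\textsc{Deal}}
\begin{algorithmic}[1]
\State Sample the noise and, independently, a uniformly random order of the goods.
\State Start with empty bundles in the initial state.
\While{the active bundle has an unpassed offer, or an undealt good remains}
 \State If it has no unpassed offer, give it the next good and append the new block.
 \State Perform one step.
\EndWhile
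\State Follow the arrows from bundle $1$ to the active bundle.
\State Give each agent on this path the bundle preceding her.
\State Give each other agent the bundle she points to.
\end{algorithmic}
\end{algorithm}

By (V3), the last two lines assign each bundle to exactly one agent. By (V1), each agent's bundle has an offer to her that is at least as good as the one she holds. A bundle receives a good only after passing all its earlier offers. Consequently:
\begin{equation}\label{eq:offer}
 \parbox{0.82\linewidth}{For every nonempty $P_b$, the bundle of agent $i$ has an offer to her whose score is at least that of $(b,|P_b|-1,i)$.}
\end{equation}
There are at most $n(m+n+2)$ steps. Apart from computing scores, each takes $O(n)$ time.

Let $\Pi$ be a partition of the goods into $n$ ordered bundles, and let $s$ be a state of its lists. Call $(\Pi,s)$ \emph{terminal} if the active bundle has passed its entire list and every nonempty bundle has passed all offers before its last block. This condition does not involve scores, and \textsc{Deal} always ends in a terminal pair.

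\begin{lemma}[The output law]\label{lem:law}
For every allocation $A$,
\begin{equation}\label{eq:law}
 \Prob[\textnormal{\textsc{Deal} returns }A]
 =\frac1{m!}\sum_{(\Pi,s,\Gamma)}
 \Prob_{\rm noise}[\textnormal{$s$ is valid for $\Pi$ and has graph $\Gamma$}].
\end{equation}
The sum is over terminal pairs and graphs satisfying \textnormal{(V2)} and \textnormal{(V3)} that yield $A$. Its range does not depend on the valuations and is invariant under reordering the goods within a bundle.
\end{lemma}
\begin{proof}
Fix the noise and a terminal pair $(\Pi,s)$. An execution ending with $\Pi$ performs the same steps as if the complete lists of $\Pi$ had been present from the start. By Lemma~\ref{lem:reach}, it can end in $s$ only if $s$ is valid.

Conversely, if $s$ is valid, the steps on the complete lists reach $s$. The first offer of every block with $x\ge1$ is examined along the way, because it is passed or pending in $s$. Order the goods by the times at which their blocks are first examined. With this order, \textsc{Deal} reproduces these steps and stops at $s$. With any other order, the first deviation places a good differently from $\Pi$. Thus exactly one order produces $(\Pi,s)$.

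Average over the noise. The allocation depends only on $\Gamma$ and the unordered bundles, which gives the last assertion.
\end{proof}

We also need the folklore fact that choosing when to take the next card of a shuffled deck gives no advantage.

\begin{lemma}[Each bundle is a random prefix]\label{lem:deck}
For each fixed $b$, the execution can be coupled with a uniformly random ordering of all the goods so that $P_b$ is a prefix of that ordering.
\end{lemma}
\begin{proof}
Deal to bundle $b$ from the bottom of the shuffled deck, and to all other bundles from the top. Given the history, each dealt good is still uniform among the undealt goods. The law of the execution is unchanged, and $P_b$ is a prefix of the reversed deck.
\end{proof}

\section{Additive utilities}

\begin{theorem}[Column-private envy-freeness]\label{thm:main}
Put $\ell=\eps^{-1}\log(n/\beta)$. There are polynomial-time, column-level $\eps$-DP mechanisms with the following guarantees, each holding with probability at least $1-\beta$.
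\begin{enumerate}
\item[(i)] For additive utilities with entries in $[0,1]$, we have $v_i(A_j)-v_i(A_i)\le O(\ell)$ for all $i,j$. For binary utilities, the allocation is therefore EF$c$ with $c=O(\ell)$.
\item[(ii)] For arbitrary nonnegative additive utilities, the allocation is EF$c$ with $c=O(\ell+\sqrt{\ell\log\log m})$.
\end{enumerate}
\end{theorem}

We first analyze \textsc{Deal} on bounded utilities. We then normalize arbitrary utilities, spending $O(\eps/n)$ of the privacy budget on each agent.

\subsection{Bounded utilities}
Let all entries lie in $[0,1]$. Put $t=\log(52n^2/\beta)$, choose a public $E\ge30t/\eps$, and set
\[
 \lambda=\frac\eps{13},\qquad \gamma=\frac tE\le\frac1{30},\qquad
 \Lambda=\frac E\gamma\ge\frac1\lambda,\qquad
 \phi(x)=\Lambda\sum_{k=1}^x\frac1k.
\]
Draw independent Laplace variables $Y_b$ and $Z_{ib}$ of rate $\lambda$, for $i,b\in[n]$. The score of $(b,x,i)$ is
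\begin{equation}\label{eq:score}
 v_i(\text{first $x$ goods of }P_b)+\phi(x)+Y_b+Z_{ib}.
\end{equation}
Scores increase strictly with $x$, and ties have probability zero.

\begin{proposition}[Privacy]\label{prop:privacy}
With the scores \eqref{eq:score}, \textnormal{\textsc{Deal}} is column-level $\eps$-DP.
\end{proposition}
\begin{proof}
Let two profiles differ in good $g$. In \eqref{eq:law}, fix $s$, $\Gamma$, and the unordered bundles. Let $b$ be the bundle containing $g$, and put $x=|P_b|$. Fix also the orders and noise variables of all other bundles, whose scores are then the same on both profiles. We compare the sums over the $x!$ orders of $P_b$.

\emph{The event to be estimated.} Let $y$ be the last good of $P_b$. The best passed offer from $b$ to $i$ is the latest one. Its score is $W_i=\alpha_i+Y_b+Z_{ib}$, where
\[
 \alpha_i=v_i(P_b)+\phi(x)\qquad\text{or}\qquad
 \alpha_i=v_i(P_b\setminus\{y\})+\phi(x-1).
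\]
The state $s$ determines which case applies. Define $\alpha_i^0$ by replacing the utility term with $v_i(P_b\setminus\{g\})$. Then $\|\alpha-\alpha^0\|_\infty\le1$, and $\alpha^0$ is the same for both profiles and all orders.

The event in \eqref{eq:law} imposes the following conditions on $W$. All thresholds and intervals are determined by the other bundles.
\begin{itemize}
\item If $i$ points to $b$, then $W_i$ lies in a fixed interval.
\item If $i$ points elsewhere, then $W_i<\tau_i$, where $\tau_i$ is the score of her best passed offer from the bundle she points to.
\item If $b$ points to $j$, then $j$ points elsewhere by (V2), and in addition
\[
 W_j>\tau_j-\delta_y,\qquad \delta_y=\Lambda/x+v_j(y).
\]
\end{itemize}
The remaining conditions do not involve $b$. If one of them fails, or some $\tau_i$ is undefined because that bundle has passed no scored offer to $i$, both sums vanish. Let $T$ be the set of agents adjacent to $b$ in $\Gamma$, so that $|T|\le2$.

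\emph{Shifting the noise.} Write $f$ and $F$ for the Laplace density and distribution function. On the event that $W_i<\tau_i$ for all $i\notin T$, the vector $(W_i)_{i\in T}$ has subprobability density
\[
 G_\alpha(z)=\int f(u)\prod_{i\in T}f(z_i-\alpha_i-u)
              \prod_{i\notin T}F(\tau_i-\alpha_i-u)\,du.
\]
Replace $\alpha$ by $\alpha^0$, or conversely, and substitute $u-1$ for $u$. No factor $F$ decreases. The first density factor loses at most $e^{\lambda}$, and each of the others loses at most $e^{2\lambda}$. Hence
\begin{equation}\label{eq:shift}
 e^{-5\lambda}G_{\alpha^0}\le G_\alpha\le e^{5\lambda}G_{\alpha^0}.
\end{equation}
If $b$ is active, the region of integration for $z$ is the same on both profiles. The two sums are then within a factor $e^{10\lambda}$.

\emph{Averaging over the last good.} Suppose instead that $b$ points to $j$. Integrate $G_{\alpha^0}$ over the interval of the agent pointing to $b$, if there is one. This leaves a function $G(z_j)$ satisfying $G(z)\le e^{\lambda|z-z'|}G(z')$. Put $J(\delta)=\int_{\tau_j-\delta}^{\tau_j}G$. By \eqref{eq:shift}, the sum over orders is within a factor $e^{5\lambda}$ of
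\[
 (x-1)!\sum_{y\in P_b}J(\delta_y).
\]
Only the term $y=g$ depends on the profile. Every $\delta_y$ lies in $[\delta_*,\delta_*+1]$, where $\delta_*=\Lambda/x$. Since $\lambda\delta_*\ge1/x$,
\[
 xJ(\delta_*)\ge G(\tau_j-\delta_*)\,\frac{x(1-e^{-1/x})}\lambda
 \ge\frac{G(\tau_j-\delta_*)}{2\lambda}.
\]
On the other hand, $J(\delta_*+1)-J(\delta_*)\le e^\lambda G(\tau_j-\delta_*)$. Thus $\sum_yJ(\delta_y)$ changes by a factor of at most $1+2\lambda e^\lambda\le e^{3\lambda}$.

In both cases the sums are within a factor $e^{13\lambda}=e^\eps$. Integrating and summing over everything we fixed completes the proof.
\end{proof}

\begin{proposition}[Accuracy]\label{prop:accuracy}
Suppose $\lfloor m/n\rfloor\ge\Lambda$, and fix a set $U\subseteq[0,1]^m$ of at most $3n$ vectors. With probability at least $1-\beta/2$, for all $i,j$ and all $u\in U$,
\[
 v_i(A_j)-v_i(A_i)\le50E,\qquad
 \left|u(A_j)-\frac{\|u\|_1}n\right|\le15\gamma\frac{\|u\|_1}n+E.
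\]
\end{proposition}
\begin{proof}
Put $q=\lfloor m/n\rfloor$, $q_-=\lfloor(1-12\gamma)q\rfloor$, and $q_+=\lceil(1+12\gamma)q\rceil\le m$.

\emph{Concentration.} Let $u\in[0,1]^m$ have mean entry $\mu$, and let $S$ be its sum over $x$ goods sampled without replacement. Exponential moments of $S$ are at most those for sampling with replacement \cite[Theorem~4]{Hoe63}. Therefore $\E e^{\pm\gamma S}\le e^{(\pm\gamma+\gamma^2)\mu x}$. By Markov's inequality and Lemma~\ref{lem:deck}, each of the implications
\begin{equation}\label{eq:conc}
 \begin{aligned}
 |P_b|\le x&\ \Longrightarrow\ u(P_b)\le(1+\gamma)\mu x+E,\\
 |P_b|\ge x&\ \Longrightarrow\ u(P_b)\ge(1-\gamma)\mu x-E
 \end{aligned}
\end{equation}
fails with probability at most $e^{-\gamma E}=e^{-t}$. Require them for all $b$, all $x\in\{q_-,q,q_+\}$, and all $u\in U\cup\{v_1,\ldots,v_n\}$. Require also that every noise variable have absolute value at most $t/\lambda\le E$. The total failure probability is at most $26n^2e^{-t}=\beta/2$.

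On this event, \eqref{eq:offer} gives, for nonempty $A_j$,
\begin{equation}\label{eq:envy}
 v_i(A_j)-v_i(A_i)\le5E+\phi(|A_i|)-\phi(|A_j|-1).
\end{equation}

\emph{Bundle sizes.} Let $(x,x')$ be $(q_-,q)$ or $(q,q_+)$. Then $x'\ge(1+12\gamma)x$ and $x'\ge\Lambda$. Suppose that $|A_i|\le x$ and $|A_j|\ge x'$. By \eqref{eq:conc}, the left side of \eqref{eq:envy} is at least $-2E$. But
\[
 \phi(x'-1)-\phi(x)\ge\Lambda\frac{x'-x-1}{x'}
 \ge\frac{12E}{1.4}-1>7E,
\]
a contradiction. Some bundle has at most $q$ goods and some bundle has at least $q$. All sizes therefore lie strictly between $q_-$ and $q_+$, and hence within $12\gamma q$ of $q$.

Now \eqref{eq:envy} bounds the envy by $5E+\Lambda(24\gamma q+1)/(0.6q)\le50E$. Since $\gamma q\ge E\ge100$, we also have $(1+\gamma)q_+\le(1+15\gamma)m/n$ and $(1-\gamma)q_-\ge(1-15\gamma)m/n$. The second claim follows from \eqref{eq:conc}.
\end{proof}

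\subsection{Choosing a hidden unit of value}
Fix one agent's vector $v\in\mathbb R_{\ge0}^m$. Let $v_{(k)}$ be its $k$th largest entry, with $v_{(k)}=\infty$ for $k\le0$ and $v_{(k)}=0$ for $k>m$. Following \cite{MS22,Dup26}, for $q_0\in[m]$ let the \emph{head} $H$ consist of $q_0$ most valuable goods, and put $p^*=v_{(q_0)}$. The \emph{reference row} $v^*$ equals $v/p^*$ outside $H$ and zero on $H$. If $p^*=0$, set $v^*=0$.

We sample a row that approximates $v^*$ up to scaling. Its unit cannot be released privately, since the possible units are unbounded. It is enough that the rest of the row be private with respect to any one good.

\begin{lemma}[A hidden unit]\label{lem:unit}
Let $h\ge q_0$ be an integer, $0<\eta\le1/2$, and $L=\lceil\log_2m\rceil$. One can sample $r\in[0,1]^m$ from $v$ in polynomial time so that:
\begin{enumerate}
\item[(i)] changing $v(g)$ changes the probability of each value of $(r(g'))_{g'\ne g}$ by a factor of at most $e^{6\eta}$;
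\item[(ii)] with probability at least $1-17L\eta^{-2}e^{-\eta h/2}$, some $\rho\in[0,2]$ satisfies $\|v^*-\rho r\|_1\le3h+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The \emph{window} of $p\in\{2^k:k\in\mathbb Z\}$ is $\{g:p/m<v(g)\le p\}$. Each good lies in at most $L$ windows. Let $r_p$ equal $v/p$ on the window and zero elsewhere. With $N(p)=|\{g:v(g)>p\}|$, define the penalties
\[
 s(p)=\max\{0,\ N(p)-2h,\ 2h-N(p/2)\},\qquad
 s_0=\min\{k\in\mathbb Z_{\ge0}:m\,v_{(2h+k+1)}\le v_{(2h-k)}\}.
\]
Changing one entry changes each penalty by at most one. For $s_0$, this follows from the interlacing of order statistics.

We use a weighted exponential mechanism \cite{MT07}. Every $p$ with a nonempty window is an option of weight $e^{-\eta s(p)}$ and returns $r_p$. One further \emph{null option} has weight $w_0=(L/\eta)e^{-\eta s_0}$ and returns the zero row.

\emph{Privacy.} Erase coordinate $g$. The options whose windows contain another good exist on both inputs and return the same erased rows. Their weights change by at most a factor $e^\eta$.

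Suppose the window of $p$ is $\{g\}$, and put $k=s(p)+1$. Then $N(p/m)\le2h+k$ and $N(p)\ge2h-k$, so $s_0\le k$. The at most $L$ such options thus have total weight at most $\eta e^\eta w_0$. Together with the null option, they give the erased zero row a weight in $[w_0,(1+2\eta)w_0]$. Hence the weight of every erased row changes by at most a factor $e^{3\eta}$. Normalizing proves (i).

\emph{Accuracy.} The total weight is at least one. Indeed, if $v_{(2h)}=0$ then $s_0=0$. Otherwise the option with $p/2<v_{(2h)}\le p$ has penalty zero.

A nonempty window of penalty $k$ contains one of the top $2h+k+1$ goods. For $k\ge h$, there are therefore at most $4kL$ such windows. The options of penalty at least $h$ have total weight at most
\[
 \frac L\eta e^{-\eta h}+4L\sum_{k\ge h}ke^{-\eta k}\le17L\eta^{-2}e^{-\eta h/2},
\]
where we used $\sum_{k\ge1}ke^{-\eta k/2}\le4/\eta^2$.

Suppose the chosen option has penalty below $h$. If it is null, then $v_{(3h)}\le p^*/m$, so $\|v^*\|_1\le3h+1$. If it is $p$, then $N(p)<3h$ and $p^*>p/2$. Take $\rho=p/p^*$. The rows $v^*$ and $\rho r_p$ can differ on three kinds of goods. Head goods in the window contribute at most $2h$ to the distance. Non-head goods of value above $p$ contribute at most $3h$. These two kinds cannot both occur. Goods of value at most $p/m$ contribute at most $2$ in total.
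\end{proof}

\subsection{The allocation mechanism}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), take $E=30t/\eps$. If $\lfloor m/n\rfloor\ge\Lambda$, apply Propositions~\ref{prop:privacy} and~\ref{prop:accuracy}. Otherwise, assign the goods independently and uniformly. The same exponential moment bound gives $|v_i(A_j)-v_i([m])/n|\le\gamma(\Lambda+1)+E\le3E$ for all $i,j$, with probability at least $1-\beta$.

For (ii), let $C$ be a sufficiently large constant and set
\[
 E=C\left(\frac t\eps+\sqrt{\frac{t\log L}\eps}\right),\quad
 \eta=\frac\eps{18n},\quad h=\lceil n\Lambda\rceil,\quad q_0=\lceil500nE\rceil,
\]
where again $\gamma=t/E$ and $\Lambda=E^2/t$. If $\lfloor m/n\rfloor<\Lambda$, use \cite[Theorem~22]{Dup26}. That mechanism ignores the utilities and, with probability $1-\beta$, achieves $c=O(1+\sqrt{(m/n)\log(n/\beta)})$. Here this is $O(E)$.

Otherwise $q_0\le h\le m$. Independently for each agent, sample $r_i$ by Lemma~\ref{lem:unit}. Run \textsc{Deal} on the rows $r_i$, with parameter $E$ and privacy budget $\eps/3$. All steps take polynomial time.

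\emph{Privacy.} Let column $g$ change. By Proposition~\ref{prop:privacy}, zeroing column $g$ of the sampled matrix changes every output probability by a factor of at most $e^{\eps/3}$. This holds on each of the two profiles. The laws of the two zeroed matrices are within a factor $e^{6n\eta}=e^{\eps/3}$. The product of these three factors is $e^\eps$.

\emph{Fairness.} We have $\eta h/2\ge\eps\Lambda/36\ge C^2(t/\eps+\log L)/36$. For large $C$, Lemma~\ref{lem:unit}(ii) therefore holds for all agents with probability at least $1-\beta/2$. Condition on such rows, and write $v_i^*=\rho_ir_i+u_i$. Then $u_i\in[-2,1]^m$ and $\|u_i\|_1\le4n\Lambda$.

Apply Proposition~\ref{prop:accuracy} with three vectors per agent: the indicator of $H_i$, the positive part of $u_i$, and half its negative part. With probability at least $1-\beta/2$, for all $i,j$,
\[
 v_i^*(A_j)-v_i^*(A_i)\le100E+30\gamma\frac{\|u_i\|_1}n+6E\le226E,
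 \qquad 249E\le|A_j\cap H_i|\le753E.
\]
It follows that
\[
 v_i(A_i)\ge p_i^*\bigl(|A_i\cap H_i|+v_i^*(A_i)\bigr)
 \ge p_i^*v_i^*(A_j)=v_i(A_j\setminus H_i).
\]
This also holds when $p_i^*=0$. At most $753E$ goods are deleted, as required.
\end{proof}

\section{Monotone valuations over a public alphabet}

\begin{theorem}[Monotone valuations]\label{thm:monotone}
Suppose all bundle values lie in a public set $\mathcal V\ni0$ of size $D\ge2$. There is a column-level $\eps$-DP mechanism that, with probability at least $1-\beta$, is EF$c$ with $c=O(\eps^{-1}\log(nmD/\beta))$.
\end{theorem}

Here the scores measure how many deletions a value can withstand. Computing them may take exponential time.

\begin{proof}
For positive $\xi\in\mathcal V$, let $d_i(S,\xi)=\min\{|R|:v_i(S\setminus R)<\xi\}$. A change to good $g$ leaves this quantity unchanged if $g\notin S$. Otherwise it changes by at most one, since $g$ can be added to $R$.

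Put $\lambda=\eps/5$ and $\theta=(2/\lambda)\log(2n^2mD/\beta)$. Draw independent Laplace variables $Y_b$ and $Z_{bxi\xi}$ of rate $\lambda$. Run \textsc{Deal}, where the score of $(b,x,i)$ is the largest positive $\xi\in\mathcal V$ satisfying
\[
 d_i(\text{first $x$ goods of }P_b,\ \xi)+Y_b+Z_{bxi\xi}>\theta,
\]
or zero if there is none.

\emph{Privacy.} Fix a term of \eqref{eq:law}, and partition its event according to the identities and scores of the held and pending offers. Fix one part, and let $b$ contain the changed good. Decrease $Y_b$ by one. For each held or pending offer of $b$ with a positive score $\xi$, increase its variable $Z_{bxi\xi}$ by two. There are at most two such offers.

On the adjacent profile with the translated noise, held and pending offers keep their scores, and no other score increases. The translation therefore maps our part into the corresponding part for the adjacent profile. It changes the noise density by a factor of at most $e^{5\lambda}=e^\eps$. Summing gives privacy.

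\emph{Fairness.} With probability at least $1-\beta$, all noise variables have absolute value at most $\theta/2$. Put $c_0=\lceil2\theta\rceil$. The test then fails whenever $d_i=0$ and succeeds whenever $d_i>c_0$. An offer to $i$ based on a set $S$ thus has score between $\min_{|R|\le c_0}v_i(S\setminus R)$ and $v_i(S)$. By \eqref{eq:offer} and monotonicity, the allocation is EF$(c_0+1)$.
\end{proof}

\section{Lower bound for ordinal mechanisms}
A mechanism for additive utilities is \emph{ordinal} if its output law depends only on how each agent orders the individual goods.

\begin{theorem}[Rankings do not suffice]\label{thm:ordinal}
Fix an integer $d\ge1$, and let $n=N^d$ for a sufficiently large integer $N$. There is an $m$ with $m/n=\Theta(N^{(3d+4)/(d+4)})$ for which the following holds. If an ordinal, column-level $1$-DP mechanism is EF$c$ with probability at least $1-1/m$ on every nonnegative additive profile, then
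\[
 c=\Omega\bigl((m/n)^{d/(3d+4)}\bigr).
\]
The constants depend only on $d$. For $d=1$, this gives $m=\Theta(n^{12/5})$ and $c=\Omega(n^{1/5})$.
\end{theorem}

For the same parameters, Theorem~\ref{thm:main} gives $c=O(\log n)$. In this section, $C$ denotes a constant depending only on $d$, whose value may change between occurrences.

Fix a smooth probability density $f_0$ on $\mathbb R$ supported in $[0,1]$, and let $f$ be its $(d+1)$-fold product. Goods will be points $x=(a,s)\in[0,1]\times[0,1]^d$. Agents are indexed by $i\in[N]^d$ and rank the goods by
\[
 y_i(x)=a+\frac{\langle i,s\rangle}{dN}\in[0,2].
\]
Let $\omega(y)=f_0^{(d+1)}(Ny)/\|f_0^{(d+1)}\|_\infty$. This function is supported in $[0,1/N]$ and satisfies $|\omega|\le1$, $\|\omega'\|_1\le C$, and $\|\omega\|_2^2\ge1/(CN)$. We first show that points which remain uncertain cannot cancel in many of the projections $y_i$.

\begin{lemma}[Uncertain points do not cancel]\label{lem:cancel}
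Let $x_1,\ldots,x_Q$ be random points, each having conditional density at most $e\cdot f$ given the others. Fix signs $\sigma_g\in\{-1,1\}$ and a set $I$ of $K\ge1$ agents. Put
\[
 X_i(z)=\sum_g\sigma_g\,\omega(y_i(x_g)-z),\qquad
 \bar X=\frac1K\sum_{i\in I}\E\|X_i\|_1.
\]
Then $\bar X+1\ge C^{-1}\min\{\sqrt K,\sqrt{Q/N}\}$.
\end{lemma}
\begin{proof}
\emph{Near orthogonality.} For measurable $\chi_i:\mathbb R\to[-1,1]$, put $\psi_i(y)=N\int\chi_i(z)\omega(y-z)\,dz$. Then $|\psi_i|\le1$, and $\psi_i$ is the $(d+1)$th derivative of a function bounded by $CN^{-d-1}$.

For $i\ne j$, choose a coordinate $l$ with $|i_l-j_l|=\|i-j\|_\infty$. Along the direction $(-j_l/(dN),e_l)$, the function $y_j$ is constant, while $y_i$ changes at absolute rate $\|i-j\|_\infty/(dN)$. Integrate by parts $d+1$ times in this direction. All derivatives fall on $f$, so
\[
 \left|\int\psi_i(y_i)\psi_j(y_j)f\right|\le C\|i-j\|_\infty^{-d-1}.
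\]
This bound is summable over $j\in\mathbb Z^d\setminus\{i\}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:orth}
 \int\Bigl|\sum_{i\in I}\psi_i(y_i)\Bigr|f\le C\sqrt K.
\end{equation}

\emph{Removing one point.} Let $\kappa=C_0(\bar X+1)+2$, with $C_0$ a large constant. Let $\chi(u)$ be $u/\kappa$ clipped to $[-1,1]$, and let $X_i^g$ be $X_i$ without its $g$th summand. Then
\begin{equation}\label{eq:split}
 \|X_i\|_1\ge\int X_i\,\chi(X_i)
 =\sum_g\int(X_i-X_i^g)\chi(X_i^g)
 +\sum_g\int(X_i-X_i^g)\bigl(\chi(X_i)-\chi(X_i^g)\bigr).
\end{equation}
Fix $g$ and condition on the other points. Apply \eqref{eq:orth} with $\chi_i=\chi(X_i^g)$. By the density assumption, the first integrals, summed over $i\in I$, have expectation at least $-C\sqrt K/N$.

The second integrand is nonnegative. It equals $\omega(y_i(x_g)-z)^2/\kappa$ outside the set $B_i=\{z:|X_i^g(z)|>\kappa-1\}$. This set is determined by the other points, and its measure is at most $\|X_i\|_1/(\kappa-2)$. The conditional density of $y_i(x_g)$ is at most $e\|f_0\|_\infty$, so
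\[
 \E\int_{B_i}\omega(y_i(x_g)-z)^2\,dz\le C\|\omega\|_2^2\,\E|B_i|.
\]
For large $C_0$, the second integrals, summed over $i\in I$, therefore have expectation at least
\[
 \frac{K\|\omega\|_2^2}\kappa\left(1-\frac{C\bar X}{\kappa-2}\right)\ge\frac K{CN\kappa}.
\]
Averaging \eqref{eq:split} over $I$ now gives
\[
 \kappa\ge\bar X\ge\frac QN\left(\frac1{C\kappa}-\frac C{\sqrt K}\right).
\]
Either $\kappa\ge\sqrt K/(2C^2)$ or $\kappa^2\ge Q/(2CN)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordinal}]
For a small constant $\alpha>0$, put $k=\lfloor\alpha N^{2/(d+4)}\rfloor$, $q=Nk^d$, and $m=nq$. For large $N$ we have $2\le k\le N/2$. We may assume $c+2\le q/2$. Draw $x_g=(a_g,s_g)$ independently from $f$ for $g\in[m]$, and let $A$ be the output on the utilities $y_i(x_g)$.

\emph{Step 1: envy is small above every threshold.}
For $z\in[-1,2]$, define
\[
 M_{ij}(z)=|\{g\in A_i:y_i(x_g)\ge z\}|-|\{g\in A_j:y_i(x_g)\ge z\}|.
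\]
The utilities $\one_{\{y_i(x_g)\ge z\}}+y_i(x_g)/(2m)$ induce the same rankings as $y_i(x_g)$, and hence the same output law. EF$c$ for these utilities implies $M_{ij}(z)\ge-c-1$ for all $i,j$. Since $|M_{ij}|\le m$, the negative part of $M_{ij}(z)$ has expectation at most $c+2$. Thus
\begin{equation}\label{eq:margin}
 \E\|M_{ij}\|_1\le\E\int_{-1}^2M_{ij}+6(c+2).
\end{equation}
Taking $z=-1$ shows that, with probability at least $1-1/m$, all bundle sizes are within $c+1$ of $q$. In particular, $\E|A_i|\le2q$.

\emph{Step 2: neighboring bundles nearly agree.}
With $S_i=\sum_{g\in A_i}s_g$, integration gives
\[
 \int_{-1}^2(M_{ij}+M_{ji})=\frac{\langle i-j,\,S_i-S_j\rangle}{dN}.
\]
Fix $\Delta\in\mathbb Z^d$ with $\|\Delta\|_\infty<k$, and sum over all pairs of agents with $i-j=\Delta$. The right side telescopes. At most $2dkN^{d-1}$ terms remain, each with expected absolute value at most $2qk/N$. By \eqref{eq:margin},
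\[
 \sum_{i-j=\Delta}\E\|M_{ij}\|_1\le CnB,\qquad B=c+1+\frac{k^2q}{N^2}.
\]
For $u\in[N-k+1]^d$, put $u'=u+e_1$ and $I=u+\{0,\ldots,k-1\}^d$. There are at least $2^{-d}n$ choices of $u$. By averaging, we can fix one for which $D_i=M_{iu'}-M_{iu}$ satisfies
\begin{equation}\label{eq:agree}
 k^{-d}\sum_{i\in I}\E\|D_i\|_1\le CB.
\end{equation}

\emph{Step 3: privacy prevents this agreement.}
Give sign $+1$ to the goods in $A_u$ and sign $-1$ to those in $A_{u'}$. Then $D_i(y)$ is the signed count of these goods with $y_i(x_g)\ge y$. Define $X_i$ from them as in Lemma~\ref{lem:cancel}. It vanishes outside $[-1,2]$, and on that interval
\[
 X_i(z)=\int_{-1}^2\omega'(y-z)D_i(y)\,dy.
\]
Hence $\|X_i\|_1\le C\|D_i\|_1$.

Changing one point changes one column. By privacy and Bayes' rule, the density of $x_g$ given $A$ and all other points is at most $e\cdot f$. Averaging preserves this bound when we condition on fewer points, so Lemma~\ref{lem:cancel} applies conditionally on $A$. With probability at least $1/2$, the two bundles together contain at least $q$ goods. Taking expectations and using \eqref{eq:agree} gives
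\[
 c+1+\frac{k^{d+2}}N=B\ge C^{-1}\min\{k^{d/2},\sqrt{q/N}\}=C^{-1}k^{d/2}.
\]
Here $C$ does not depend on $\alpha$, and $k^{d+2}/N\le\alpha^{(d+4)/2}k^{d/2}$. For small $\alpha$ and large $N$, we obtain $c=\Omega(k^{d/2})$. Since $q=\Theta(k^{(3d+4)/2})$, the theorem follows.
\end{proof}

\end{document}
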